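\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\title{On Robustness Auditing Beyond Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conclusion drawn from a fitted model can sometimes be overturned by deleting
a few samples. Audits with worst-case guarantees have been developed for least
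squares, and their extension to other convex objectives, such as logistic
regression and the Lasso, has been posed as an open problem. We settle this
problem in fixed dimension. For arbitrary convex losses with $d$ parameters, we
approximate the worst value of the likelihood-ratio statistic under $k$
deletions in $(n/\varepsilon)^{O(d)}$ steps, up to logarithmic factors in the
numerical range. The algorithm respects the deletion budget exactly and needs
no smoothness, strong convexity, or distributional assumption. It covers loss
of significance, change of sign, and significance of the opposite sign, each up
to a tolerance in the statistic. We then show that the tolerance is necessary.
For logistic, hinge, quantile, and Huber losses, it is NP-hard already in
dimension three to decide whether an exact change of sign takes at most
$n^{0.01}$ deletions or $\Omega(n)$. The same gap holds in dimension four for
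every nonquadratic loss in a broad class of smooth symmetric losses, including
$|t|^p$ for all rational $p>1$ other than $2$. Within that class, the squared
loss is the only one for which the number of deletions can be approximated.
\end{abstract}

\section{Introduction}

Empirical findings are usually reported through the sign and significance of a
fitted coefficient. Broderick, Giordano, and Meager~\cite{bgm} found prominent
studies in which deleting less than one percent of the sample changes such a
finding. Three lines of work try to measure this sensitivity.
\emph{Influence-based methods} search for a damaging subset
\cite{bgm,kl,kzc}. They apply to many models, but they can miss the worst
subset and do not certify robustness \cite{hu,huang}. \emph{Low-dimensional
algorithms} have worst-case guarantees, for least squares and closely related
linear estimators \cite{mr,fh}. \emph{Scalable certificates} for least squares
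are valid on every dataset and are tight under distributional assumptions
\cite{rh}.

This paper concerns the models that these guarantees leave out. The first open
direction listed by Rubinstein and Hopkins~\cite{rh} is to certify other
estimators that minimize a convex loss, with logistic regression and the Lasso
as the named examples. Even with three parameters, we know of no earlier
polynomial-time audit of either model with a worst-case accuracy guarantee. We
ask which conclusions of a convex model can be audited on arbitrary data when
the dimension is fixed.

We study the problem through optimal values. Fit the model once under the
constraint $\theta_1\le0$ and once under $\theta_1\ge0$, and let $Z$ be the
first optimal loss minus the second. The sign of $Z$ is the sign of the fitted
coefficient, and $2|Z|$ is its likelihood-ratio statistic. An adversary who
wants to lower $Z$ must make one optimal value small and the other large. A
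small value is witnessed by a parameter, and a large value by affine minorants
whose slopes cancel. We discretize both witnesses using Helly-type theorems,
which adapt to the geometry of the retained samples without any condition
number. Table~\ref{tab:regimes} compares the resulting algorithm with what is
possible when no tolerance is allowed.

\begin{table}[ht]
\caption{Auditing $n$ samples in fixed dimension $d$. Here $Z_k$ is the least
value of $Z$ after at most $k$ deletions, $\Stab$ is the least $k$ with
$Z_k\le0$, and $\gamma>0$ is arbitrarily small. The last row follows
from~\cite{mr} by a short rounding argument.}
\label{tab:regimes}
\centering\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Quantity & Loss & Result\\
\midrule
$Z_k$ & Any convex loss and penalty & Approximation in $(n/\varepsilon)^{O(d)}$ steps\\
$\Stab$ & Quantile, Huber; $d=2$ & $n^\gamma$ versus $\Omega(n)$ is NP-hard\\
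$\Stab$ & Logistic, hinge, probit, exponential; $d=3$ & Same\\
$\Stab$ & Every regular nonquadratic loss; $d=4$ & Same\\
$\Stab$ & Squared & Additive error $d$ in polynomial time\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
All of our results concern worst-case data.
\begin{enumerate}
\item \textbf{An audit for every convex model.}
For any two convex models, we construct a polynomial-size list of deletion sets
that approximates every attainable tradeoff between their optimal losses
(Theorem~\ref{thm:list}). This audits likelihood ratios to any prescribed
accuracy, and applies to logistic regression and the Lasso
(Corollary~\ref{cor:standard}).

\item \textbf{The tolerance cannot be removed.}
For standard robust-regression and classification losses, the number of
deletions needed for an exact change of sign is NP-hard to approximate within
$n^{1-\gamma}$ (Theorem~\ref{thm:standard-hard}).

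\item \textbf{A characterization of least squares.}
The same hardness holds for every regular loss that is not quadratic
(Theorem~\ref{thm:regular-hard}). This gives a dichotomy for regular losses
(Corollary~\ref{cor:dichotomy}).
\end{enumerate}

\subsection{Related work}

\textbf{Provable audits.}
Moitra and Rohatgi~\cite{mr} compute a fractional version of sign stability for
least squares and linear instrumental variables in time $n^{O(d^3)}$. They give
faster approximations under anti-concentration assumptions. Freund and
Hopkins~\cite{fh} solve the integral problem for a binary treatment and for
difference-in-differences. Konrad and Kuschnig~\cite{kk} give an exact algorithm
when the effect of a deletion set is linear-fractional. These methods, and the
certificates of~\cite{rh}, use explicit linear estimating equations. The recent
solver of~\cite{gifs} finds deletion sets, and hence upper bounds on stability.
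Theorem~\ref{thm:list} uses only convexity and gives both a deletion set and a
bound on what any other set can achieve.

\textbf{Approximation in fixed dimension.}
Our list is an approximate Pareto set in the sense of Papadimitriou and
Yannakakis~\cite{py}, and its last step is a knapsack dynamic
program~\cite{ik}. Enumerating lexicographic optima of small subfamilies is
standard in generalized linear programming \cite{amenta,matousek}. Brown,
Laddha, and Singh~\cite{bls} guess a few elements of an optimal solution to
normalize a fixed-dimensional design problem. We obtain a similar normalization
for arbitrary convex losses from the quantitative Helly theorem
\cite{bkp,naszodi}.

\section{Convex models and signed evidence}
\label{sec:models}

We first put the conclusions to be audited in a common form. Sample
$i\in[n]:=\{1,\ldots,n\}$ contributes a nonnegative convex loss $f_i$. A
nonnegative convex penalty $f_0$, possibly zero, cannot be deleted. For a
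deletion set $S\subseteq[n]$, write
\[
 K(S):=\{0\}\cup([n]\setminus S),\qquad F_S:=\sum_{i\in K(S)}f_i.
\]

\begin{definition}[Signed evidence and stability]
For losses on $\R^d$, let
\[
 V_-(S):=\inf_{\theta_1\le0}F_S(\theta),\qquad
 V_+(S):=\inf_{\theta_1\ge0}F_S(\theta),\qquad
 Z(S):=V_-(S)-V_+(S).
\]
Put $Z_k:=\min_{|S|\le k}Z(S)$ and $\Stab:=\min\{k:Z_k\le0\}$.
\end{definition}

When the infima are attained, $Z(S)\le0$ says exactly that some minimizer of
$F_S$ has $\theta_1\le0$. The smaller of $V_-(S)$ and $V_+(S)$ is the
unconstrained optimum. By convexity, the larger is the optimum under
$\theta_1=0$. Thus $2|Z(S)|$ is the likelihood-ratio statistic when $F_S$ is a
negative log-likelihood.

\paragraph{Example: logistic regression.}
Let $f_i(\theta)=\log(1+e^{-y_ix_i^\top\theta})$ with $y_i\in\{-1,1\}$. At the
usual five-percent level, a positive coefficient loses significance when $Z$
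falls below $1.92$. It changes sign at $0$ and becomes significantly negative
below $-1.92$. The number $Z_k$ therefore answers the likelihood-ratio version
of all three questions considered in~\cite{bgm}.

\medskip
Our algorithm compares two arbitrary models, of which the two half-space fits
are a special case.

\begin{definition}[Convex model]
A convex model consists of a compact convex set $\Theta\subset\R^d$ with
nonempty interior and continuous convex functions
$f_0,\ldots,f_n:\Theta\to[0,U]$. Its value is $V(S):=\min_\Theta F_S$.
\end{definition}

A model with fewer parameters is padded with unused coordinates. The losses
need not come from a linear predictor, so one $f_i$ may represent an entire
cluster of observations. At this level of generality, a \emph{step} is an
arithmetic operation (including rounding) or the solution of one convex program
in $d$ variables. Each program minimizes a linear function, possibly plus one
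$f_i$, over $\Theta$ intersected with $O(d)$ sublevel sets and hyperplanes.
Corollary~\ref{cor:standard} gives ordinary bit-complexity bounds for standard
losses.

\section{Auditing likelihood ratios}
\label{sec:algorithm}

The main algorithmic result replaces the $2^n$ deletion sets by a short list.
Throughout, $C_d$ denotes a constant depending only on $d$.

\begin{theorem}[Approximation of all deletion tradeoffs]
\label{thm:list}
Let $V$ and $V'$ be the values of two convex models on the same $n$ samples.
Given $\varepsilon\in(0,1)$ and $\delta>0$, a deterministic algorithm using
\[
 C_d\,(n/\varepsilon)^{O(d)}\log^2(2+nU/\delta)
\]
steps outputs a list $\mathcal L$ of subsets of $[n]$ with the following
property. For every $S\subseteq[n]$, some $\widetilde S\in\mathcal L$ satisfies
\[
 |\widetilde S|=|S|,\qquad
 V(\widetilde S)\le(1+\varepsilon)V(S)+\delta,\qquad
 V'(\widetilde S)\ge(1-\varepsilon)V'(S)-\delta.
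\]
\end{theorem}

Refitting on the listed sets thus approximates the worst case of $V-V'$ at
every budget. Exchanging the models handles the opposite direction. The
relative errors refer to the losses \emph{after} deletion, so a removable
outlier does not weaken the guarantee.

The proof rests on two lemmas. The first supplies witnesses for upper bounds on
$V$.

\begin{lemma}[A common set of parameters]
\label{lem:net}
Given $\eta>0$ and an integer $Q\ge1$, one can compute a set
$\mathcal N\subseteq\Theta$ in $C_d(nQ)^d$ steps such that every
$\theta\in\Theta$ has a point $z\in\mathcal N$ with
\[
 \lceil f_i(z)/\eta\rceil\le\lceil f_i(\theta)/\eta\rceil
 \quad\text{for all $i$ with }f_i(\theta)\le Q\eta.
\]
\end{lemma}

Lower bounds are more delicate. Rounding the slopes of affine minorants creates
an error that grows with distance, and the region in which this error matters
depends on the retained samples. The next lemma shows that $2d$ of those
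samples determine the region well enough. For $v>0$, call
$J\subseteq\{0,\ldots,n\}$ an \emph{anchor set} if $|J|\le2d$ and
\[
 P_J:=\{\theta\in\Theta':f'_j(\theta)\le v\text{ for all }j\in J\}
\]
has nonempty interior. Primes refer to the second model.

\begin{lemma}[Discrete lower certificates]
\label{lem:certificate}
Fix $v>0$ and $\varepsilon\in(0,1)$. There is an integer
$M\le C_dn^2/\varepsilon$ for which the following holds, with
$\mathcal G:=\{-M,\ldots,M\}^d$. Given $J$, in $C_dn|\mathcal G|$ steps one can
test whether $J$ is an anchor set and, if so, compute numbers $\beta_i^J(m)$
for $0\le i\le n$ and $m\in\mathcal G$ such that:
\begin{enumerate}
\item[(a)] If $J\subseteq K(S)$ and the vectors $m_i\in\mathcal G$,
$i\in K(S)$, sum to zero, then
\[
 V'(S)\ge\min\Bigl\{v,\sum_{i\in K(S)}\beta_i^J(m_i)\Bigr\}.
\]
\item[(b)] If $V'(S)<v$, there are an anchor set $J\subseteq K(S)$ and vectors
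as in (a) with $\sum_{i\in K(S)}\beta_i^J(m_i)\ge V'(S)-\varepsilon v/2$.
\end{enumerate}
\end{lemma}

Both witnesses are sums over samples, so one dynamic program can search for
them together. The proofs are in Appendix~\ref{app:algorithm}. For the usual
models, neither a compact parameter set nor an oracle is needed.

\begin{corollary}[Standard losses on arbitrary data]
\label{cor:standard}
Consider a linear predictor with $\theta\in\R^d$ under the logistic, hinge,
quantile, Huber, or squared loss, with an optional Lasso or ridge penalty.
Suppose all data and parameters are rational. Given $k$ and
$\varepsilon\in(0,1)$, one can compute a set $S$ and a number $\widehat Z$ with
\[
 |S|\le k,\qquad Z(S)\le Z_k+\varepsilon F_\emptyset(0),\qquad
 |\widehat Z-Z_k|\le\varepsilon F_\emptyset(0).
\]
The running time is $C_d(n/\varepsilon)^{O(d)}$ times a polynomial in the input
length.
\end{corollary}

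For logistic regression, $F_\emptyset(0)=n\log2$. Replacing $\varepsilon$ by
$\varepsilon/n$ therefore gives absolute error $\varepsilon$ in the same form of
running time, even on separable or collinear data. For every threshold farther
than $\varepsilon$ from $Z_0,\ldots,Z_n$, this determines the exact number of
deletions needed to cross it.

\begin{remark}[Dependence on dimension]
An exponent linear in $d$ is needed in Theorem~\ref{thm:list}, already for the
squared loss. Following~\cite{erickson}, take distinct integers $t_i$ and put
$x_i=(1,t_i,\ldots,t_i^{d-1})$ and $y_i=t_i^{d+1}$. A set of $d+1$ samples is
fitted exactly if and only if its $t_i$ sum to zero. For $O(d\log n)$-bit
integers, the list detects such a set with $\log(U/\delta)=\poly(d)\log n$.
Under the Exponential Time Hypothesis, this $(d+1)$-SUM problem has no
$n^{o(d)}$-time algorithm~\cite{pw}.
\end{remark}

\section{Exact signs and the squared loss}
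\label{sec:hardness}

One might hope to exchange the tolerance in $Z$ for a tolerance in the number
of deletions. We now show how rarely this is possible. In this section $f_0=0$,
and the data are rational numbers written in binary. A \emph{regression loss}
$\ell$ gives $f_i(\theta)=\ell(y_i-x_i^\top\theta)$. A \emph{margin loss} gives
$f_i(\theta)=\ell(y_ix_i^\top\theta)$ with $y_i\in\{-1,1\}$.

\begin{definition}[Hard loss]
A loss is hard in dimension $d$ if there is $c>0$ such that, for every
$\gamma\in(0,1)$, it is NP-hard to distinguish datasets with
$\Stab\le n^\gamma$ from datasets with $\Stab\ge cn$.
\end{definition}

Hardness passes to higher dimensions by adding zero covariates.

\begin{theorem}[Robust regression and classification]
\label{thm:standard-hard}
Let $\ell:\R\to[0,\infty)$ be convex.
\begin{enumerate}
\item[(a)] If $\ell(t)-\max\{\alpha t,-\beta t\}$ is bounded for some
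$\alpha,\beta>0$, then the regression loss $\ell$ is hard in dimension two.
\item[(b)] If $\ell$ is nonincreasing, $\ell(t)=\ell(0)-at+O(t^2)$ near zero
for some $a>0$, and $\ell(t)=O(1/t)$ as $t\to\infty$, then the margin loss
$\ell$ is hard in dimension three.
\end{enumerate}
\end{theorem}

Part (a) includes absolute, quantile, and Huber losses. Part (b) includes
logistic, probit, exponential, hinge, and squared hinge losses. Both proofs use
tails that look very different from a parabola. The next theorem shows that any
departure from a parabola is enough.

\begin{definition}[Regular loss]
An even, continuously differentiable regression loss $\ell\ge0$ is regular if
$\psi:=\ell'$ satisfies the following conditions.
\begin{enumerate}
\item[(i)] On $(0,\infty)$, $\psi$ is twice continuously differentiable and
$\psi'>0$.
\item[(ii)] For some $C$ and all $t\ge C$, we have
$e^{-t^C}\le\psi'(t)\le C\psi(t)/t$.
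\item[(iii)] For rational $t$, one can compute $\psi(t)$ within $2^{-b}$ in time
polynomial in $b$, $|t|$, and the encoding length of $t$.
\end{enumerate}
\end{definition}

Examples are $|t|^p$ for rational $p>1$, $\log\cosh t$, $t^2+t^4$, and
$t^2+a\log\cosh t$ for any rational $a>0$, however small.

\begin{theorem}[Every other regular loss is hard]
\label{thm:regular-hard}
Every regular loss that is not a quadratic polynomial is hard in dimension
four.
\end{theorem}

The reduction encodes a subset sum in a second-order effect on the
coefficient. The difficulty is to prevent other deletions from overwhelming
that effect. Rescaling all sample weights leaves the estimator unchanged, so
the infinitesimal influences sum to zero and cannot all oppose the adversary.
We put the influences that favor the adversary on at most three samples, apart
from those encoding the sum. Nonlinearity then lets us arrange that deleting
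any of the three \emph{entirely} moves the coefficient in the opposite
direction.

For least squares this reversal cannot occur, because a coefficient is monotone
in each sample weight. We record the consequence to complete the comparison.
Let $\Frac$ be the infimum of $\sum_i(1-w_i)$ over weights $w\in[0,1]^n$ for
which some weighted least-squares solution has $\theta_1=0$. Moitra and
Rohatgi \cite[Section~1.3]{mr} decide whether $\Frac\le k$ in time
$n^{O(d^3)}$. They also observe that few weights need to be fractional. The
rank-one update formula rounds those weights; compare the convex-hull property
in~\cite{bt}.

\begin{proposition}[Rounding for least squares]
\label{prop:squares}
For the squared loss, if $Z(\emptyset)>0$, then $\Frac\le\Stab\le\Frac+d$.
\end{proposition}

Thus $\lceil\Frac\rceil$ approximates $\Stab$ within an additive $d$, and within
a factor $d+1$. Combining this with Theorem~\ref{thm:regular-hard} gives the
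dichotomy.

\begin{corollary}[Characterization of the squared loss]
\label{cor:dichotomy}
Assume $\mathrm P\ne\mathrm{NP}$. Fix a regular loss $\ell$, a dimension
$d\ge4$, and $\gamma\in(0,1)$. Then $\Stab$ has a polynomial-time
$O(n^{1-\gamma})$-approximation if and only if $\ell$ is quadratic.
\end{corollary}

Appendix~\ref{app:hardness} contains the proofs for this section.

\section{Discussion}

In fixed dimension, convexity is enough to audit a likelihood ratio to any
inverse-polynomial accuracy. An exact sign behaves differently: among regular
losses, its stability can be approximated only for least squares. The two
results are consistent because our hard instances use numbers with
polynomially many bits.

The algorithm is a worst-case guarantee, and we have not optimized its exponent
or implemented it. It does not address the high-dimensional setting
of~\cite{rh}, or Wald statistics with sandwich standard errors. We also leave
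open the classification of regular losses in dimensions two and three, and that
of convex losses outside the three classes treated here.

\appendix
\section{Omitted proofs}

\subsection{Proofs for Section~\ref{sec:algorithm}}
\label{app:algorithm}

We prove the two lemmas, combine them, and then remove the oracle for standard
losses.

\subsubsection{Proof of Lemma~\ref{lem:net}}

\begin{proof}
Consider $\Theta$ and the sets $D_{i,q}:=\{z\in\Theta:f_i(z)\le q\eta\}$ for
$0\le i\le n$ and $0\le q\le Q$. For each nonempty intersection of at most $d$
of these sets, put its lexicographically least point in $\mathcal N$. Each
point takes $d$ convex programs to compute.

Given $\theta$, let $\mathcal D$ consist of $\Theta$ and the sets
$D_{i,\lceil f_i(\theta)/\eta\rceil}$ with $f_i(\theta)\le Q\eta$. Their
intersection is compact and contains $\theta$. Its lexicographically least
point $z$ satisfies the required inequalities. The set $H$ of points of $\R^d$
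that are lexicographically smaller than $z$ is convex and misses
$\bigcap\mathcal D$. By Helly's theorem, at most $d+1$ members of
$\mathcal D\cup\{H\}$ already have empty intersection. One of them is $H$,
because all the others contain $z$. Hence $z$ is the least point in the
intersection of at most $d$ members of $\mathcal D$, and $z\in\mathcal N$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:certificate}}

We use the quantitative Helly theorem \cite{bkp,naszodi}. There is an explicit
constant $c_d$ such that, if a finite family of convex sets in $\R^d$ has an
intersection of positive volume, then some subfamily of at most $2d$ members
has an intersection whose volume is at most $c_d$ times as large. We write
$\osc_P(g):=\max_Pg-\min_Pg$.

\begin{proof}
\emph{Construction.}
Put $P:=P_J$, and reject $J$ if $P$ is empty. For $j=1,\ldots,d$, choose a
nonzero linear functional $h_j$ that vanishes on the previously chosen vectors
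$s_1,\ldots,s_{j-1}$. If $\osc_P(h_j)=0$, then $P$ has empty interior and we
reject $J$. Otherwise scale $h_j$ so that $\osc_P(h_j)=1$, and let $s_j$ be a
maximizer minus a minimizer of $h_j$ on $P$. We obtain
\[
 h_j(s_j)=1,\qquad h_j(s_l)=0\ \ (l<j),\qquad |h_j(s_l)|\le1.
\]
If all $d$ rounds succeed, the $s_j$ are independent, so $P$ has nonempty
interior. The $h_j$ then form a basis. For $g=\sum_j\alpha_jh_j$, evaluation at
$s_l$ gives $|\alpha_l|\le\osc_P(g)+\sum_{j<l}|\alpha_j|$. Therefore
\begin{equation}
 \|\alpha\|_\infty\le2^d\osc_P(g).
 \label{eq:frame}
\end{equation}
With $h:=(h_1,\ldots,h_d)$ and $\rho:=\varepsilon v/(4nd)$, define
\[
 \beta_i^J(m):=\min_{\theta\in P}\{f'_i(\theta)-\rho\,m^\top h(\theta)\}.
\]

\emph{Part (a).}
On $P$ the linear terms cancel, so $F'_S\ge\sum_i\beta_i^J(m_i)$. Outside $P$,
some retained loss exceeds $v$ and the others are nonnegative.

\emph{Part (b).}
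Let $K:=K(S)$ and
$C:=\{\theta\in\Theta':f'_i(\theta)\le v\text{ for all }i\in K\}$. Since
$V'(S)<v$, this set contains a relative neighborhood of a minimizer and has
positive volume. The quantitative Helly theorem gives an anchor set
$J\subseteq K$ for which $C\subseteq P:=P_J$ and $\vol P\le c_d\vol C$.

We claim that every affine function $g$ satisfies
\begin{equation}
 \osc_P(g)\le dc_d\osc_C(g).
 \label{eq:width}
\end{equation}
We may assume that its gradient has unit length. Let $A$ be the largest
$(d-1)$-dimensional volume of a section of $P$ by a level set of $g$. Then
$\vol C\le A\osc_C(g)$. Also, $P$ contains two cones over that section with
total height $\osc_P(g)$, so $\vol P\ge A\osc_P(g)/d$. This proves
\eqref{eq:width}.

Extend the losses by $+\infty$ outside $\Theta'$. Their domains share an
interior point, so Fenchel duality with attainment \cite[Theorem~16.4]{rock}
gives affine functions $a_i$, $i\in K$, with
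\[
 a_i\le f'_i\text{ on }\Theta',\qquad \sum_{i\in K}a_i\equiv V'(S).
\]
On $C$ each $a_i$ is at most $v$. Their sum is nonnegative, so each is also at
least $-nv$ there. Write the linear part of $a_i$ as $\alpha_i^\top h$. Then
$\sum_i\alpha_i=0$, and \eqref{eq:frame} and \eqref{eq:width} give
$\|\alpha_i\|_\infty\le2^ddc_d(n+1)v$.

For $i\ne0$, round $\alpha_i/\rho$ down coordinatewise to obtain $m_i$. Put
$m_0:=-\sum_{i\ne0}m_i$, so that $\|m_0-\alpha_0/\rho\|_\infty\le n$. All these
vectors lie in $\mathcal G$ if
$M:=\lceil2^{d+2}d^2c_dn(n+1)/\varepsilon\rceil+n$. The affine functions
$a_i-\rho m_i^\top h$ sum to $V'(S)$, and their oscillations on $P$ sum to at
most $2nd\rho=\varepsilon v/2$. Consequently,
\[
 \sum_{i\in K}\beta_i^J(m_i)
 \ge\sum_{i\in K}\min_P(a_i-\rho m_i^\top h)
 \ge V'(S)-\varepsilon v/2.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:list}}

\begin{proof}
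Let $u$ and $v$ range over $\delta,2\delta,4\delta,\ldots$, up to the first term
exceeding $(n+1)U$. For each pair put
\[
 \eta:=\frac{\varepsilon u}{2(n+1)},\qquad
 Q:=\lceil3(n+1)/\varepsilon\rceil.
\]
Apply Lemma~\ref{lem:net} to the first model and Lemma~\ref{lem:certificate} to
the second. For every $z\in\mathcal N$ and every anchor set $J$, run the
following dynamic program with $q_i:=\lceil f_i(z)/\eta\rceil$.

Process the indices $0,\ldots,n$ in order. An index is either deleted, which is
forbidden for $J\cup\{0\}$, or retained with a vector $m_i\in\mathcal G$. The
state records the number of deletions, $\sum q_i$, and $\sum m_i$, with sums
taken over retained indices. Discard states with $\sum q_i>Q$. At each remaining
state, store a partial choice maximizing $\sum\beta_i^J(m_i)$. At the end, add
to $\mathcal L$ the deletion set stored at every state with $\sum m_i=0$. The
numbers of points $z$, anchor sets, states, and transitions are each at most
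$C_d(n/\varepsilon)^{O(d)}$, which gives the step bound.

Fix $S$, and take the least grid values $u>V(S)$ and $v>V'(S)$. Then
$u\le2V(S)+\delta$ and $v\le2V'(S)+\delta$. At a minimizer of $F_S$, every
retained loss is below $u\le Q\eta$. Lemma~\ref{lem:net} therefore supplies $z$
with
\[
 q:=\sum_{i\in K(S)}q_i\le V(S)/\eta+n+1\le Q.
\]
Take $J$ and $(m_i)$ from Lemma~\ref{lem:certificate}(b). These choices reach
the state $(|S|,q,0)$. The set $\widetilde S$ stored there has size $|S|$ and
satisfies
\[
 V(\widetilde S)\le F_{\widetilde S}(z)\le\eta q\le V(S)+\varepsilon u/2.
\]
Its stored sum is at least that of $S$, so Lemma~\ref{lem:certificate}(a) gives
$V'(\widetilde S)\ge V'(S)-\varepsilon v/2$. The bounds on $u$ and $v$ finish the
proof.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:standard}}

\begin{proof}
Put $F^\circ:=F_\emptyset(0)$. Every $V_\pm(S)$ lies in $[0,F^\circ]$, so we may
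assume $F^\circ>0$. Below, ``polynomial'' refers to the input length and
$1/\varepsilon$.

For the logistic loss, use $\log(1+e^t)=\max_{p\in[0,1]}\{pt+H(p)\}$, where $H$
is binary entropy. Restrict $p$ to multiples of $1/m$. Rounding the maximizer up
when $t\ge0$, and down otherwise, loses at most $H(1/m)$. With
$m=O(\varepsilon^{-2})$ and rational approximations to $H$, we obtain a
nonnegative convex piecewise linear loss with uniform error $\varepsilon$. This
changes each value by $O(\varepsilon F^\circ)$.

In all cases, each $V_\pm(S)$ is now the value of a rational convex quadratic
program of polynomial size that is bounded below. It has an optimal solution of
polynomial encoding length. We can therefore restrict $\theta$ to one box of
radius $2^{\poly}$ without changing any of these values.

On the resulting range, replace each square $t^2$ by the maximum of its tangents
at $0$ and at $\pm t_0(1+\varepsilon)^j$, $j\ge0$. The error is at most
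$\varepsilon^2t^2+t_0^2$. For the Huber loss, do this on the quadratic piece and
keep the two linear pieces. Choosing $t_0=2^{-\poly}$ changes each value by
$O(\varepsilon F^\circ)$ and uses polynomially many tangents.

Apply Theorem~\ref{thm:list} with $V=V_-$, $V'=V_+$, and $\delta$ of order
$\varepsilon F^\circ$. Every convex program is now a linear program of
polynomial size, and $\log(U/\delta)$ is polynomial. Evaluate the approximated
difference on each listed set of size at most $k$, and return the best set and
its value. Both errors are $O(\varepsilon F^\circ)$. Rescaling $\varepsilon$
proves the claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:hardness}}
\label{app:hardness}

All three reductions start from Subset Sum. The input consists of positive
integers $a_1,\ldots,a_m$ and a positive target $T$, with encoding length $N$.
Let $L$ be the least prime that is at least $N^{\lceil1/\gamma\rceil}$ and does
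not divide $T$. Since $T$ has at most $N$ prime factors, $L=\poly(N)$. Define
\[
 (b_i):=(La_1,\ldots,La_m,\underbrace{-T,\ldots,-T}_{L\text{ copies}}),
 \qquad B:=\sum_i|b_i|.
\]
Each $b_i$ will give one \emph{signal sample}. Let $s=s(S)$ be the sum of the
$b_i$ over the retained signal samples. If $j$ copies of $-T$ are deleted, then
$s\equiv jT\pmod L$. For $j<L$, the equation $s=0$ thus forces $j=0$. It follows
that:
\begin{itemize}
\item in a yes-instance, deleting at most $m$ signal samples gives $s=0$;
\item in a no-instance, $|s|\ge1$ whenever $|S|<L$.
\end{itemize}
Each dataset below has $L\le n\le8L$, and hence $m\le n^\gamma$. It therefore
suffices to prove two statements, for some constant $c_0\in(0,1)$:
\begin{enumerate}
\item[(Y)] If $S$ contains only signal samples and $s=0$, then $Z(S)\le0$.
\item[(N)] If $|S|\le c_0L$ and $s\ne0$, then $Z(S)>0$.
\end{enumerate}
Implicit constants depend only on $\ell$. We take $L$ sufficiently large, and
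$o(1)$ is uniform over the instance and the deletion set.

\subsubsection{Proof of Theorem~\ref{thm:standard-hard}}

\begin{proof}[Proof of (a)]
First use the loss $\rho(t):=\max\{\alpha t,-\beta t\}$, and write
$\theta=(u,z)$. We specify a sample by its residual. Take $L$ copies of each of
the six residuals
\[
 \pm(u-z+1),\qquad\pm(u+z+1),\qquad\pm(u-1).
\]
With $\Lambda:=L(\alpha+\beta)$, their total loss is
$\Lambda(|u-z+1|+|u+z+1|+|u-1|)$. Signal sample $i$ has residual
$\Gamma(2B-b_iz)$, where $\Gamma=O(L)$ is an integer with
$\alpha\Gamma\ge2\Lambda$. The retained signal samples have a convex total loss
$G(z)$, which equals $G(0)-\alpha\Gamma sz$ on $[-2,2]$.

For (Y), $G$ is minimized at zero. The objective at $(-1,0)$ is
$G(0)+2\Lambda$. For $u\ge0$ it is at least
$G(0)+\Lambda(2u+2+|u-1|)\ge G(0)+3\Lambda$. Hence $Z(S)\le-\Lambda$.

For (N), take $c_0=1/10$. After deletion, each of the three absolute-value terms
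has one-sided slopes of magnitude between $0.9\Lambda$ and $\Lambda$. Start from
any point with $u\le0$. If $|z|<2$, move $z$ to $2\sgn(s)$. This does not
increase the objective, because $G$ decreases at rate at least $2\Lambda$. Once
$|z|\ge2$, two of the three terms decrease in $u$ on $(-\infty,1]$. Raising $u$
to $1$ therefore lowers the objective by at least $0.8\Lambda$. Hence
$Z(S)\ge0.8\Lambda$.

Finally, multiply all labels by a constant $M$. Under $\rho$ this multiplies
$Z(S)$ by $M$. Replacing $\rho$ by $\ell$ changes $Z(S)$ by at most
$2n\sup|\ell-\rho|=O(L)$. A sufficiently large $M$ preserves both signs.
\end{proof}

\begin{proof}[Proof of (b)]
Rescale $\ell$ so that $a=1$. Convexity gives $\ell(t)\ge\ell(0)-t$. Write
$\theta=(u,z,t)$, and put $\omega:=2^{-L}B^{-3}$ and $M:=\omega^{-4}$. We specify
a sample by its margin. Take $2L$ copies of $t$ and $L$ copies of each of
\[
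 -t,\qquad-\omega u,\qquad M(u+\omega t+z),\qquad M(u+\omega t-z).
\]
Signal sample $i$ has margin $b_iz$. Let $G(z)$ be the retained signal loss, and
let $H(t)$ be the retained loss of the margins $\pm t$. Take $c_0=1/10$. In both
(Y) and (N), we have $G'(0)=-s$, $H'(0)<0$, and $H(t)\ge0.9L|t|$. Thus $H$ has a
minimizer $t_*>0$.

For (Y), $t_*$ can be chosen as a constant, and $G$ is minimized at zero. Since
$\ell$ is nonincreasing, $V_+(S)\ge H(t_*)+G(0)+L\ell(0)$. Evaluation at
$(-\omega t_*/2,0,t_*)$ gives
\[
 V_-(S)\le H(t_*)+G(0)+L\ell(0)-L\omega^2t_*/2+O(L\omega^3)<V_+(S).
\]

For (N), let $L'$ be the number of retained copies of $-\omega u$, and put
$A:=H(t_*)+G(0)+L'\ell(0)$. For a sufficiently small constant $c\in(0,1)$, the
point $z_*:=c\sgn(s)/B^2$ satisfies
\[
 G(z_*)\le G(0)-|sz_*|+O(B^2z_*^2)\le G(0)-c/(2B^2).
\]
Evaluation at $(2,z_*,t_*)$ then gives $V_+(S)\le A-c/(2B^2)+O(L\omega)$.

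To bound $V_-(S)$, it is enough to consider points with $u\le0$ and objective at
most $F_S(0)=O(L)$. The lower bound on $H$ forces $|t|=O(1)$. The last two
sample types contribute at least $0.9LM(|z|-u-\omega t)$, which forces
$|z|+|u|=O(\omega)$. Using $G(z)\ge G(0)-B|z|$ and
$\ell(-\omega u)\ge\ell(0)+\omega u$, we obtain
$V_-(S)\ge A-O(B\omega+L\omega^2)$. All error terms are $o(B^{-2})$, so
$Z(S)>0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:regular-hard}}

\begin{proof}
We construct a dataset and a linear functional $\Phi$, and prove (Y) and (N) for
a threshold on $\Phi$. The last step turns that threshold into the sign of a
coordinate.

\emph{Constants.}
A regular loss is strictly convex and grows at least linearly. By (ii), both
$\ell$ and $\psi$ grow at most polynomially. The inverse $\phi:=\psi^{-1}$ is
odd, continuous, and onto $\R$. On $I:=(0,\sup\psi)$ it is twice continuously
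differentiable with $\phi'>0$. Since $\ell$ is not quadratic, $\phi'$ is not
constant on $I$. We can therefore choose rationals $p_1,p_2,p_3\in I$, then
$c>1$, and then $h\in I$ such that
\begin{gather}
 u_1:=c\phi'(p_1)<u_2:=\phi'(p_2),\qquad\phi''(p_3)\ne0,\label{eq:slopes}\\
 (c-1)\phi(h)>c\phi(p_1)+\phi(p_2)+2\phi(p_3)+1.\label{eq:overshoot}
\end{gather}
Set $(\mu,\lambda):=(L,1)$ if $\phi''(p_3)>0$, and $(\mu,\lambda):=(1,0)$
otherwise. Define
\[
 \Phi(\theta):=c\theta_1+\theta_2+\lambda(\theta_3+\theta_4).
\]
Let $R:=L^2$, compute a rational $P=(1+O(1/L))\psi(R)$, and put
$\kappa(t):=\psi(R-t/P)/P$. We have $\Omega(1)\le P\le\poly(L)$. Condition (ii)
gives, for $|t|=O(L)$,
\begin{equation}
 \kappa(t)=1+O(1/L),\qquad 2^{-\poly(L)}\le-\kappa'(t)\le O(L^{-2}).
 \label{eq:soft}
\end{equation}

\emph{The dataset.}
Let $e_j$ be the coordinate vectors, and put $\xi:=2^{-L}B^{-2}$,
\[
 g_0:=(h,-h,0,0),\qquad g_1:=\bigl(L(p_1-h),L(p_2+h),\mu p_3,\mu p_3\bigr).
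\]
The samples are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & Covariate & Label & Copies\\
\midrule
$0$ & $g_0/P$ & $R$ & $L$\\
$j=1,2$ & $e_j$ & $0$ & $L$ each\\
$j=3,4$ & $e_j$ & $0$ & $\mu$ each\\
Heavy & $g_1/P$ & $R$ & $1$\\
Signal $i$ & $\xi b_i(e_3-e_4)$ & $1$ & $1$ each\\
\bottomrule
\end{tabular}
\end{center}
The objective is coercive in the retained residuals. It therefore attains its
minimum on $\R^4$ and on every closed half-space. Let $w_j$ be the retained
fraction of type $j$, and put
\[
 \kappa_0:=w_0\kappa(g_0^\top\theta),\qquad
 \kappa_1:=\kappa(g_1^\top\theta),\qquad
 \sigma:=\frac\xi\mu\sum_{i\text{ retained}}
 b_i\psi\bigl(1-\xi b_i(\theta_3-\theta_4)\bigr).
\]
If the heavy sample is deleted, set $\kappa_1:=0$ instead. The minimizers are
exactly the solutions of
\begin{equation}
\begin{aligned}
 w_1\psi(\theta_1)&=\kappa_0h+\kappa_1(p_1-h),&\qquad
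 w_3\psi(\theta_3)&=\kappa_1p_3+\sigma,\\
 w_2\psi(\theta_2)&=-\kappa_0h+\kappa_1(p_2+h),&
 w_4\psi(\theta_4)&=\kappa_1p_3-\sigma.
\end{aligned}
\label{eq:stationary}
\end{equation}
At a minimizer the objective is at most $F_S(0)=\poly(L)$, so every retained
residual has magnitude at most $\poly(L)$. Thus
$|\sigma|\le\xi B\poly(L)=o(1)$.

Call the heavy sample \emph{critical}. If $\mu=1$, the samples of types $3$ and
$4$ are also critical. For the rest of the proof, assume that at most $c_0L$
nonsignal samples are deleted, where $c_0$ is a sufficiently small constant.

\emph{Locating the minimizer.}
Suppose no critical sample is deleted. The objective is then strictly convex.
Fix a small cube centered at
$\bar\theta:=(\phi(p_1),\phi(p_2),\phi(p_3),\phi(p_3))$. On this cube,
\eqref{eq:soft} shows that the $j$th partial derivative, divided by the original
number of samples of type $j$, is
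$\psi(\theta_j)-\psi(\bar\theta_j)+O(c_0)+o(1)$. It is positive on the upper
face and negative on the lower face in that coordinate. The minimum over the
cube is therefore interior, and it is the unique global minimum.

Let $\theta^\circ$ be this minimizer when all signal samples and no others are
deleted, and put $\tau:=\Phi(\theta^\circ)$. Symmetry gives
$\theta_3^\circ=\theta_4^\circ$, and \eqref{eq:stationary} gives
$\tau=\Phi(\bar\theta)+o(1)$. Under the hypothesis of (Y), we have $\sigma=0$ at
$\theta^\circ$. Hence $\theta^\circ$ is still the minimizer, and $\Phi=\tau$.

\emph{Deleting a critical sample.}
In this case every minimizer has $\kappa_1=o(1)$. Indeed, either $\kappa_1=0$ by
definition, or one of $w_3,w_4$ vanishes and $|\kappa_1|p_3=|\sigma|$. Freeze
$\kappa_1$ at its value. The two left equations in \eqref{eq:stationary} then
describe the stationary point of a strictly convex function of
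$(\theta_1,\theta_2)$. The preceding argument places this point in any
prescribed small square around $(\phi(h),-\phi(h))$, for small $c_0$ and large
$L$. If $\lambda=1$, then $w_3,w_4\ge1-c_0$, so $\theta_3,\theta_4=o(1)$. By
\eqref{eq:overshoot}, every minimizer therefore has
\begin{equation}
 \Phi(\theta)\ge(c-1)\phi(h)-\tfrac14\ge\tau+\tfrac12.
 \label{eq:critical}
\end{equation}

\emph{Retaining the critical samples.}
Let $\theta$ be the minimizer, and let $\Delta$ denote change from the reference
fit $\theta^\circ$. Put
\[
 \pi:=\sum_{j=0}^4(1-w_j),\qquad E:=\theta_3+\theta_4-2\phi(\kappa_1p_3),\qquad
 D:=|\Delta\theta_1|+|\Delta\theta_2|.
\]
Equations~\eqref{eq:stationary} imply
\begin{equation}
 D=O(\pi+|\Delta\kappa_0|+|\Delta\kappa_1|),\qquad
 \Delta(\theta_3+\theta_4)=E+O(|\Delta\kappa_1|).
 \label{eq:changes}
\end{equation}
By \eqref{eq:soft} and the mean value theorem,
$\Delta\kappa_1=-\nu g_1^\top\Delta\theta$ for some $\nu$ with
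$2^{-\poly(L)}\le\nu\le O(L^{-2})$. Writing $x:=\nu\mu p_3E$, we get
\[
 \Delta\kappa_1=-x+o(D+|\Delta\kappa_1|),\qquad
 \Delta\kappa_0=-(1-w_0)+o(\pi+D).
\]
Substituting in \eqref{eq:changes} and absorbing the small terms gives
$D+|\Delta\kappa_1|=O(\pi+|x|)$. Hence
\begin{equation}
 \Delta\kappa_1=-x+o(\pi+|x|),\qquad
 \Delta\kappa_0=-(1-w_0)+o(\pi+|x|).
 \label{eq:forces}
\end{equation}

Through \eqref{eq:stationary}, the quantity $c\theta_1+\theta_2$ is a fixed
continuously differentiable function of $(w_1,w_2,\kappa_0,\kappa_1)$ near
$(1,1,1,1)$. Its partial derivatives at that point are
\[
 -u_1p_1,\qquad-u_2p_2,\qquad-(u_2-u_1)h,\qquad u_1p_1+u_2p_2+(u_2-u_1)h.
\]
By \eqref{eq:slopes}, the first three are negative and the last is positive. For
small $c_0$, the mean value theorem and \eqref{eq:forces} give
\begin{equation}
 \Delta(c\theta_1+\theta_2)=\sum_{j=0}^2A_j(1-w_j)-Ax+o(\pi+|x|),
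 \label{eq:response}
\end{equation}
where $A,A_0,A_1,A_2$ lie between two positive constants. Moreover,
\[
 E=\phi\Bigl(\frac{\kappa_1p_3+\sigma}{w_3}\Bigr)
  +\phi\Bigl(\frac{\kappa_1p_3-\sigma}{w_4}\Bigr)-2\phi(\kappa_1p_3).
\]

If $\phi''(p_3)<0$, then $w_3=w_4=1$ and $E\le-\Omega(\sigma^2)$. Thus $x\le0$.
Since $\lambda=0$, equation~\eqref{eq:response} yields
$\Delta\Phi\ge\Omega(\pi+|x|)\ge\Omega(\nu\sigma^2)$.

If $\phi''(p_3)>0$, then $E\ge\Omega(\sigma^2+2-w_3-w_4)$ and $x=o(E)$. Since
$\lambda=1$, equations \eqref{eq:changes}--\eqref{eq:response} yield
\[
 \Delta\Phi=\sum_{j=0}^2A_j(1-w_j)+E+o(\pi+E)\ge\Omega(\sigma^2).
\]

Because $\theta$ is bounded, $\sigma=(\xi/\mu)(\psi(1)s+O(\xi B^2))$. If
$s\ne0$, then $|\sigma|=\Omega(\xi/L)$. Together with \eqref{eq:critical}, this
gives a number $\zeta=2^{-\poly(N)}$ such that, under the hypothesis of (N),
every minimizer has $\Phi\ge\tau+\zeta$. The polynomial depends only on $\ell$
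and $\gamma$, so the reduction can compute $\zeta$.

\emph{Computing the threshold.}
Set $w_j=1$ and $\sigma=0$ in \eqref{eq:stationary}, and apply $\phi$ to each
right-hand side. By \eqref{eq:soft}, this defines an $O(1/L)$-Lipschitz map of
the cube into itself, with fixed point $\theta^\circ$. We can evaluate the map to
polynomially many bits using (iii) and approximate bisection for $\phi$, because
$\psi'$ is bounded below on the relevant compact intervals. Polynomially many
iterations therefore produce a rational $\tau'\in[\tau,\tau+\zeta)$.

Use $(\Phi(\theta)-\tau',\theta_2,\theta_3,\theta_4)$ as the new parameter. This
rational affine change is invertible, and it can be absorbed into the covariates
and labels. For the resulting dataset, $Z(S)\le0$ exactly when some old minimizer
has $\Phi\le\tau'$. Both (Y) and (N) follow.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:squares}}

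\begin{proof}
For the lower bound, suppose $F_S$ has a minimizer $\theta^S$ with
$\theta_1^S\le0$. Put $G:=\sum_{i\in S}f_i$. For $t\in(0,1]$, let $\theta(t)$ be
the unique minimizer of $F_S+tG$ in the span of the covariates. It is continuous
in $t$, and $\theta_1(1)>0$. If $\theta_1(t)$ ever vanishes, then $\Frac\le|S|$.
Otherwise, comparison with $\theta^S$ gives $G(\theta(t))\le G(\theta^S)$ and
$F_S(\theta(t))\le F_S(\theta^S)+tG(\theta^S)$. So $\theta(t)$ is bounded, and a
limit point as $t\downarrow0$ minimizes $F_S$ with $\theta_1\ge0$. The segment
from that point to $\theta^S$ contains a minimizer with $\theta_1=0$. Again
$\Frac\le|S|$.

For the upper bound, take weights with a solution $\theta$ satisfying
$\theta_1=0$. For this fixed $\theta$, the normal equations are $d$ linear
constraints on $w\in[0,1]^n$. A vertex maximizing $\sum_iw_i$ has at most $d$
fractional coordinates. We round these one at a time without increasing
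$\theta_1$.

Let $0<w_i<1$ and $r:=y_i-x_i^\top\theta$. If $r=0$, set $w_i:=1$. Otherwise put
$A:=\sum_{j\ne i}w_jx_jx_j^\top$ and $b:=\sum_{j\ne i}w_jy_jx_j$. The normal
equations read $A\theta-b=w_irx_i$. Since $b$ lies in the range of $A$, we have
$x_i=Au$ for some $u$, and $x_i^\top u\ge0$. For $t\in\{0,1\}$, the vector
\[
 \theta+\frac{(t-w_i)r}{1+t\,x_i^\top u}\,u
\]
solves the normal equations with $w_i$ replaced by $t$. The two scalar factors
have opposite signs, so one choice does not increase $\theta_1$. Rounding adds
at most $d$ to the deleted mass. Taking the infimum over the initial weights
gives $\Stab\le\Frac+d$.
\end{proof}

\end{document}
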